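\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IM}{\mathrm{IM}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{Minimax rates for the causal effect of a matrix exposure with many balancing functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adjusting for the confounders of a matrix exposure calls for many balancing functions. Chen and Zhou (2023) obtained a convergence rate for the causal effect function by treating their number $K$ as fixed. When $K$ grows with the sample size $n$, their argument and the known rate for entropy weights add $K/n$ to the squared error. We construct an estimator that reduces this cost to $(K/n)^{(2\tau+1)/(\tau+1)}$ for a low-rank broadcasted effect function of smoothness $\tau$, and to $(K/n)^2$ for a linear one. It needs no model for the outcome regression and no eigenvalue or leverage condition on the balancing functions. If only $K_0$ of these functions are relevant, $K$ is replaced by $K_0\log(eK/K_0)$. Lower bounds for least favorable balancing functions match the full rate up to constants when $K_0\le K^\lambda$ with $\lambda<1$, and up to an arbitrarily small power of $K$ otherwise. In particular, for a matrix of fixed size and $K=n^\nu$, the rate of a randomized experiment can be guaranteed if and only if $\nu\le 1/2+1/\{2(2\tau+1)^2\}$.
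\end{abstract}
\textbf{Keywords}: causal inference, matrix treatment, approximate balance, minimax rate, high-dimensional confounding.

\section{Introduction}
Some treatments are naturally recorded as a $p\times q$ array, such as the doses of several exposures over several periods. Two kinds of complexity then affect the estimation of the causal effect function. The function has $pq$ arguments, and the weights that remove confounding must account for many interactions between treatment and covariates. This paper determines how the second kind adds to the first.

Entropy balancing (Hainmueller, 2012) and its approximate versions (Wang and Zubizarreta, 2020) obtain weights from moment conditions. For a continuous treatment and $K$ balancing functions, Ai et al.\ (2021) bound the mean squared error of entropy weights by $K/n$ plus a squared approximation error. They impose eigenvalue conditions and $\zeta_K^2K=o(n)$, where $\zeta_K$ bounds the norm of the basis. For a scalar treatment, Huling et al.\ (2024) recover the unconfounded rate with independence weights under smoothness of the outcome regression, and Ai et al.\ (2026) give uniform inference when $\zeta_K^2K=o(n^{1/2})$.

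Chen and Zhou (2023) introduced weighted Euclidean balancing for a matrix exposure and combined it with the broadcasted tensor regression of Zhou et al.\ (2024). Their Theorem 4 gives the rate of the resulting estimator. In its proof the squared error of the weights is added to the regression error. That error is $O_p(1/n)$ for fixed $K$. The bases they use have $K>pq$, however, so for a large low-rank exposure a term $K/n$ can cancel the benefit of the low rank.

For a scalar average effect it is known that the error of a propensity model can be of second order. Su et al.\ (2023) study logistic models of growing dimension, Wang and Shah (2024) study sparse logistic models with sub-Gaussian covariates, and Zeng et al.\ (2024) find the rate $1/n+(K/n)^2$, up to logarithms, for a covariate with $K$ levels. Gu et al.\ (2026) and Gu (2026) obtain second-order stochastic errors for black-box nuisance estimates. These results do not give the integrated error of an effect function, and we show that the scalar cost $(K/n)^2$ is unattainable there in general.

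This paper makes three contributions. First, we give a Euclidean balancing correction with second-order bias and exponential tails, for arbitrary balancing functions. Second, we use it to improve the rate in Theorem 4 of Chen and Zhou (2023), allowing $K$ to grow, or even to exceed $n$ under sparsity, and allowing the weight model to be approximate. Third, we prove lower bounds that identify the exponent $(2\tau+1)/(\tau+1)$ and the number of balancing functions that can be afforded at no cost.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 discusses their limits, and the Appendix contains the proofs.

\section{Preliminary}
\subsection{Notation and assumptions}
We observe $n\ge2$ independent copies of $(\bT,\bX,Y)$, with exposure $\bT\in[0,1]^{p\times q}$, covariates $\bX$ of any dimension, and outcome $Y\in\mathbb R$. The target is $s_0(\bt)=\E Y(\bt)$, where $Y(\bt)$ is the potential outcome.

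\head{Assumption 1 (Ignorability).} $\bT\perp Y(\bt)\mid\bX$ for every $\bt$.
\head{Assumption 2 (Positivity).} The conditional density $f(\bt\mid\bX)$ is positive.
\head{Assumption 3 (SUTVA).} Units do not interfere, and $Y=Y(\bT)$.
\medskip

The stabilized weight $w(\bt,\mathbf x)=f(\bt)/f(\bt\mid\mathbf x)$ then satisfies
\begin{equation}\label{id}
\E(w\mid\bT)=1,\qquad \E(wY\mid\bT)=s_0(\bT).
\end{equation}
Let $m(\bt,\mathbf x)\in\mathbb R^K$ be a known vector of balancing functions, for instance products $u(\bt)v(\mathbf x)$. For a sparsity level $1\le K_0\le K$, put
\[
\bar K=K_0\log(eK/K_0),\qquad \epsilon=\bar K/n .
\]
The choice $K_0=K$ imposes no sparsity and gives $\epsilon=K/n$.

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm and $|\cdot|_2$ for the Euclidean norm. Vectors are multiplied coordinatewise. Fix $M\ge4$ and $\tau>0$. Positive constants $c,C$ depend only on $(M,\tau)$ unless stated otherwise, and may change between occurrences. All $O_p$ bounds are uniform in the remaining quantities and in the law of the data.

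\subsection{The broadcasted model for matrix exposure}
Let $l$ be the largest integer strictly below $\tau$. For $f$ on $[0,1]$, let $[f]=\sup_{x\ne y}|f^{(l)}(x)-f^{(l)}(y)|/|x-y|^{\tau-l}$. Index the entries of $\bt$ by $j=(j_1,j_2)$. For $R\ge1$ and $0\le L\le M$, let $\mathcal S$ consist of the functions
\[
s(\bt)=s_\emptyset+\sum_js_j(t_j),\qquad
s_j=\frac1{pq}\sum_{k=1}^R\beta^{(k)}_{1,j_1}\beta^{(k)}_{2,j_2}f_k,
\]
where $s_\emptyset\in\mathbb R$, each $f_k$ is continuous with integral zero, $\sum_j[s_j]^2\le L^2$ and $\|s\|\le M$. This is the model of Zhou et al.\ (2024). If $[f_k]\le S_1$ and $\mathbf B_k=\beta_1^{(k)}\circ\beta_2^{(k)}$, one may take $L=S_1\sum_k\|\mathbf B_k\|_F/(pq)$.

With $D$ spline functions and $n\gtrsim(D/\log D)^2\{R^3+R(p+q+D)\}$, Theorem 4 of Chen and Zhou (2023) gives a squared error of order
\begin{equation}\label{old}
\frac{R^3+R(p+q+D)}n+\Big\{\frac{\sum_k\|\mathrm{vec}(\mathbf B_k)\|_1}{pq}\Big\}^2D^{-2\tau}.
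\end{equation}
Our benchmark for a randomized exposure is
\[
\rho_0^2=\frac{R(p+q)}n+L^{\frac2{2\tau+1}}\Big(\frac Rn\Big)^{\frac{2\tau}{2\tau+1}}.
\]
Its second term is a weighted geometric mean of $RD/n$ and $L^2D^{-2\tau}$. With the above choice of $L$, it follows that $\rho_0^2$ is at most a constant times \eqref{old} for every $D$.

\section{Methodology}
The estimator compares candidate effect functions in pairs. Each comparison starts from pilot weights and corrects their error by balancing.

\subsection{Weighted Euclidean balancing of a contrast}
\subsubsection*{Pilot weights}
As in permutation weighting (Arbour et al., 2021), we estimate $w$ by classification. Let $N=\lfloor n/2\rfloor$. For $i\le N$ draw independent fair bits $A_i$ and $F_i$. Set $W_i=(\bT_i,\bX_i)$ if $A_i=0$ and $W_i=(\bT_i,\bX_{N+i})$ if $A_i=1$. With $w_i=w(W_i)$,
\[
\pi_i=\PP(A_i=1\mid W_i)=w_i/(1+w_i).
\]
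Let $\mathcal V\subset\mathbb R^N$ be the set of vectors $(m(W_i)'\theta)_{i\le N}$ for which $\theta$ has at most $K_0$ nonzero entries. Define
\begin{equation}\label{pilot}
\hat\eta\in\mathop{\rm argmin}_{v\in\mathcal V,\ \max_i|v_i|\le M}\ \sum_iF_i\{\log(1+e^{v_i})-A_iv_i\},
\end{equation}
breaking ties by a measurable rule that uses only $(W_i,F_i,F_iA_i)_{i\le N}$. Put $\hat w_i=e^{\hat\eta_i}$, $\hat\pi_i=\hat w_i/(1+\hat w_i)$ and $\hat\sigma_i=\hat\pi_i(1-\hat\pi_i)$.

\subsubsection*{Balancing correction}
Measure the imbalance of $z\in\mathbb R^N$ by
\[
\IM(z)=\sup\{v'z:\ v\in\mathcal V-\mathcal V,\ |v|_2\le1\}.
\]
This is a seminorm bounded by $|z|_2$. When $K_0=K$, it is the Euclidean length of $\sum_iz_im(W_i)$, weighted by the generalized inverse of $\sum_im(W_i)m(W_i)'$.

For $s,s'\in\mathcal S$, let $r=\|s-s'\|$, $\bar s=(s+s')/2$ and
\[
b(r)=C_\tau\big(r+L^{\frac1{2\tau+1}}r^{\frac{2\tau}{2\tau+1}}\big),
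\]
with $C_\tau$ from Lemma 1 in the Appendix. Let $h$ be $s-s'$ clipped to $[-30b(r),30b(r)]$. Write $h_i=h(\bT_i)$ and $z_i=F_i(1-A_i)\{Y_i-\bar s(\bT_i)\}h_i$. Let $\hat\gamma$ be the solution of least Euclidean norm of the convex problem
\begin{equation}\label{bal}
\min_\gamma\ \IM(\hat wz-\gamma)\quad\text{s.t.}\quad|\gamma_i|\le M(1-F_i)|h_i|,\quad i\le N.
\end{equation}
We estimate the contrast $\psi(s,s')=\E[\{s_0(\bT)-\bar s(\bT)\}h(\bT)]$ by
\begin{equation}\label{Psi}
\Psi(s,s')=\frac4N\sum_i\Big\{\hat w_iz_i+\hat\gamma_i\frac{A_i-\hat\pi_i}{\hat\sigma_i}\Big\}.
\end{equation}
Note that $\Psi(s',s)=-\Psi(s,s')$. A positive value favors $s$.

Balancing away the error of a pilot fit is the idea of Athey et al.\ (2018) and Hirshberg and Wager (2021). Wang and Shah (2024) apply it to a fitted propensity score, and their program is the closest antecedent of \eqref{bal}. Here the box constraint makes the variance depend on the $L_2$ norm of the contrast, while the clipping level controls the bias.

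\subsection{Causal effect estimation}
We combine the comparisons by the selection rule of Birg\'e (2006).

\head{Algorithm 1.} Estimation of $s_0$.
\begin{enumerate}
\item Fix a maximal $\rho_0$-separated subset $\mathcal N$ of $\mathcal S$ (finite by Lemma 2).
\item Compute \eqref{pilot} once, and \eqref{bal}--\eqref{Psi} for each pair in $\mathcal N$.
\item Output $\hat s\in\mathop{\rm argmin}_{s\in\mathcal N}\max\{\|s-s'\|:\ s'\in\mathcal N,\ \Psi(s,s')\le0\}$.
\end{enumerate}

\section{Theoretical properties}
We first bound the error of one contrast, then that of $\hat s$, and finally that of every estimator from below. Let $U=Y-s_0(\bT)$ and $a\ge0$.

\head{Assumption 4.} There is a vector $\theta^*$ with at most $K_0$ nonzero entries such that $|\log w|\le M$ and $|m'\theta^*|\le M$ almost surely, and $\E(\log w-m'\theta^*)^2\le a^2$.
\head{Assumption 5.} The density of $\bT$ lies in $[1/M,M]$, and $s_0\in\mathcal S$.
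\head{Assumption 6.} $\E\{\exp(U^2/M^2)\mid\bT,\bX\}\le2$.
\head{Assumption 6$'$.} $\E\{\exp(U^2/M^2)\mid\bT\}\le2$.
\medskip

With $a=0$ and $K_0=K$, Assumption 4 is the bounded log-linear weight model that underlies the analysis of Chen and Zhou (2023). It places no condition on the Gram matrix of $m$, and the estimator does not use $a$. Assumption 5 corresponds to their Assumption 7(i) and (iii). Assumption 6 allows any bounded measurable dependence of the outcome mean on $\bX$. The weaker Assumption 6$'$ holds, with a larger $M$, when $s_0$ is bounded and their regression error $wY-s_0(\bT)$ is sub-Gaussian given $\bT$.

\head{Theorem 1.} \emph{Under Assumptions 1--6 there is a random variable $\Gamma=O_p(1)$ with the following property. For every $\zeta\in(0,1]$ and all $s,s'\in\mathcal S$ with $r=\|s-s'\|\ge2\|s-s_0\|$,
\[
\PP\Big[|\Psi(s,s')-\psi(s,s')|>\zeta r^2+\zeta^{-1}\Gamma\{a^2+b(r)\epsilon\}\Big]\le C\exp(-c\zeta^2nr^2).
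\]
With Assumption 6$'$ in place of 6, this holds with $\epsilon$ in place of $b(r)\epsilon$.}

\head{Theorem 2.} \emph{(i) Under Assumptions 1--6, $\|\hat s-s_0\|^2=O_p(\rho^2)$, where
\begin{equation}\label{rate}
\rho^2=\frac{R(p+q)}n+L^{\frac2{2\tau+1}}\Big(\frac Rn\Big)^{\frac{2\tau}{2\tau+1}}
+a^2+\epsilon^2+L^{\frac1{\tau+1}}\epsilon^{\frac{2\tau+1}{\tau+1}}.
\end{equation}
(ii) With Assumption 6$'$ in place of 6, $\|\hat s-s_0\|^2=O_p(\rho_0^2+a^2+\epsilon)$.}
\medskip

For fixed $K$ and $a=0$, either part gives $O_p(\rho_0^2)$, and hence \eqref{old}, with no sample size condition. The main gain is for growing $K$, where part (i) replaces $\epsilon$ by strictly higher powers of $\epsilon$.

Let $\mathcal P(m)$ be the set of laws satisfying Assumptions 1--6.

\head{Theorem 3.} \emph{Let $R\le\min(p,q)$, and suppose that $\tau>1$ or $L^2\ge R(p+q)/n$. Fix $\lambda\in(0,1)$. There is $c>0$, depending only on $(M,\tau,\lambda)$, such that the following hold.}

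\emph{(i) If $2\le K_0\le K^\lambda$, there are a covariate space and a vector $m$ of $K$ functions of the form $u(\bt)v(\mathbf x)$ for which
\[
\inf_{\tilde s}\sup_{P\in\mathcal P(m)}P\big\{\|\tilde s-s_0\|^2\ge c\min(1,\rho^2)\big\}\ge c,
\]
where the infimum is over all estimators.}

\emph{(ii) If $K_0>K^\lambda$, the same holds with the last two terms of \eqref{rate} multiplied by $K^{-2(1-\lambda)}$. If $K_0=K$, only the last term needs this factor.}
\medskip

The last term of \eqref{rate} has a simple interpretation. Estimating the weights acts like leaving a fraction $\epsilon$ of the units confounded. A bump of width $\kappa$ and height $L\kappa^\tau$ can be imitated by confounding a fraction $L\kappa^{\tau+1}$ of the units, and its squared norm is of order $L^2\kappa^{2\tau+1}$. Setting $L\kappa^{\tau+1}=\epsilon$ gives the term. A modulus of this kind also governs estimation under contamination (Chen et al., 2018).

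\head{Corollary 1.} \emph{Let $a=0$, $K_0=K$ and $R\le\min(p,q)$, and take the worst case over $m$.}

\emph{(i) For $s_0(\bt)=c_0+\langle\mathbf B,\bt\rangle$ with $\mathrm{rank}(\mathbf B)\le R$, the minimax rate is $\min\{1,R(p+q)/n+(K/n)^2\}$.}

\emph{(ii) For fixed $p,q,R$, fixed $L>0$ and $K=\lceil n^\nu\rceil$, the rate $n^{-2\tau/(2\tau+1)}$ is attainable if and only if}
\[
\nu\le\nu^*=\frac12+\frac1{2(2\tau+1)^2}.
\]

A bound containing $K/n$ allows only $\nu\le1/(2\tau+1)$. For $\tau=2$ the admissible number of balancing functions thus rises from $n^{0.2}$ to $n^{0.52}$. In the linear model it rises from $R(p+q)$ to $\{nR(p+q)\}^{1/2}$. Theorems 1--3 and Corollary 1 are proved in Appendices A.2--A.5.

\section{Conclusion and discussion}
For a matrix exposure, the cost of estimating the weights lies strictly between the first-order term $K/n$ and the cost $(K/n)^2$ known for scalar effects. Its exponent is set by the smoothness of the effect function.

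The results have several limits. The rate is proved for Algorithm 1, and we make no claim that the original weighted Euclidean estimator attains it. The algorithm uses $(R,L,\tau,M,K_0)$ and searches a set of exponential size, so it establishes what is statistically possible, and we report no numerical study. The lower bounds concern least favorable balancing functions, which may depend on $n$; a particular basis can be easier. Finally, when $K_0=K^{1-o(1)}$, Theorem 3 determines the exponents but leaves a possible factor $K^{o(1)}$ open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ai, C., Huang, W. and Zhang, Z. (2026). Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595.

Ai, C., Linton, O., Motegi, K. and Zhang, Z. (2021). A unified framework for efficient estimation of general treatment models. \emph{Quant. Econ.} 12.

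Arbour, D., Dimmery, D. and Sondhi, A. (2021). Permutation weighting. \emph{ICML}.

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. \emph{J. R. Stat. Soc. B} 80.

Birg\'e, L. (2006). Model selection via testing. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Chen, J. and Zhou, Y. (2023). Weighted Euclidean balancing for a matrix exposure in estimating causal effect. arXiv:2303.06812.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.

Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

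Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Polit. Anal.} 20.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Huling, J., Greifer, N. and Chen, G. (2024). Independence weights for causal inference with continuous treatments. \emph{J. Amer. Statist. Assoc.} 119.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Su, F., Mou, W., Ding, P. and Wainwright, M. (2023). When is the estimated propensity score better? arXiv:2303.17102.

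Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.

Wang, Y. and Zubizarreta, J. (2020). Minimal dispersion approximately balancing weights. \emph{Biometrika} 107.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond. arXiv:2311.05116.

Zhou, Y., Wong, R. K. W. and He, K. (2024). Broadcasted nonparametric tensor regression. \emph{J. R. Stat. Soc. B} 86.
\par}

\section*{Appendix}
\subsection*{A.1.\enspace Auxiliary lemmas}
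\head{Lemma 1.} \emph{There is $C_\tau$ such that the following holds. Let $g=g_\emptyset+\sum_jg_j(t_j)$ with $\int g_j=0$, $\sum_j[g_j]^2\le4L^2$ and $\|g\|\le r$, where $r>0$. For every $b\ge b(r)$,}
\[
\int\exp\{g^2/(8b^2)\}\le1+3r^2/b^2,\qquad\int g^4\le384\,b^2r^2 .
\]

\noindent\emph{Proof.} Take $x\in[0,1]$ and an interval in $[0,1]$ of length $\kappa$ containing it. On this interval $g_j$ is within $[g_j]\kappa^\tau$ of its Taylor polynomial of degree $l$ at $x$. Equivalence of norms for polynomials gives $|g_j(x)|\le C(\kappa^{-1/2}\|g_j\|+[g_j]\kappa^\tau)$. Choose $\kappa=\min\{1,(r/L)^{2/(2\tau+1)}\}$. Since $\|g\|^2=g_\emptyset^2+\sum_j\|g_j\|^2$, a suitable $C_\tau$ gives
\[
g_\emptyset^2+\sum_j\|g_j\|_\infty^2\le b(r)^2 .
\]
Under Lebesgue measure the $g_j(t_j)$ are independent and centered. Hoeffding's lemma and the exponential series bound $\log\int e^{yg_j}$ by $y^2\|g_j\|_\infty^2/2$ and by $\|g_j\|^2b^{-2}e^{|y|b}$. The analogous bounds hold for $\log\cosh(yg_\emptyset)$. Hence $\Phi(y)=\int\cosh(yg)$ satisfies $0\le\log\Phi\le\min\{y^2b^2/2,\ r^2b^{-2}e^{|y|b}\}$, and
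\[
\Phi-1\le\Phi\log\Phi\le r^2b^{-2}\exp(|y|b+y^2b^2/2).
\]
Put $y=Z/(2b)$ with $Z$ standard normal and average. As $\E e^{|Z|/2+Z^2/8}\le3$, the first claim follows. The second follows from $e^x-1\ge x^2/2$ for $x\ge0$. \hfill$\square$

\head{Lemma 2.} \emph{For $s\in\mathcal S$ and $x\ge1$, a $\rho_0$-separated subset of $\mathcal S$ has at most $\exp\{Cn\rho_0^2\log(ex)\}$ points within distance $x\rho_0$ of $s$.}
\medskip

\noindent\emph{Proof.} We use the random separation argument of Dudley (1978); related bounds for polynomial images appear in Zhang and Kileel (2023). Let $\Pi$ project each component orthogonally onto the piecewise polynomials of degree $l$ on $D$ equal intervals, with $D=\lceil C\{1+(nL^2/R)^{1/(2\tau+1)}\}\rceil$. By Taylor's theorem, $\|s'-\Pi s'\|\le LD^{-\tau}\le\rho_0/4$ on $\mathcal S$ if $C$ is large. Applying $\Pi$ replaces each $f_k$ by its projection. The coordinates of $\Pi s'$ are therefore polynomials of degree at most three in $d=1+R\{p+q+(l+1)D\}\le Cn\rho_0^2$ parameters.

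Take $Q\ge2$ of the points and form the vectors $(\Pi s'-\Pi s,\ x\rho_0)$. Their lengths are at most $\sqrt2x\rho_0$, and any two span a parallelogram of area at least $x\rho_0^2/2$. Their angles are thus at least $1/(4x)$, so a Gaussian hyperplane through the origin separates a given pair with probability at least $1/(4\pi x)$. By a union bound, some $d'=d+\lceil8\pi x\log Q\rceil$ hyperplanes give the $Q$ vectors distinct strict sign patterns.

By Warren (1968), $d'\ge d$ polynomials of degree at most three in $d$ variables have at most $(12ed'/d)^d$ strict sign patterns. So $y=d^{-1}\log Q$ satisfies $e^y\le12e(2+8\pi xy)\le Cxe^{y/2}$, which gives $y\le2\log(Cx)$. \hfill$\square$

\head{Lemma 3.} \emph{Given $W=(W_i)_{i\le N}$, let $\xi_1,\dots,\xi_N$ be independent and centered, with sub-Gaussian norms at most $b$. For $x\ge0$,}
\[
\PP\{\IM(\xi)>Cb(\bar K^{1/2}+x^{1/2})\mid W\}\le e^{-x}.
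\]

\noindent\emph{Proof.} The set $\mathcal V-\mathcal V$ is a union of at most $\binom K{K_0}^2\le e^{2\bar K}$ subspaces of dimension at most $2K_0$. Their unit spheres have $1/2$-nets of size at most $5^{2K_0}$. Hence $\IM(\xi)$ is at most twice the maximum of $|v'\xi|$ over at most $e^{C\bar K}$ unit vectors. Apply the sub-Gaussian tail bound to each. \hfill$\square$
\medskip

From now on put $\eta_i=\log w_i$, $\eta_i^*=m(W_i)'\theta^*$, $\delta=\eta-\eta^*$ and $\Delta=\eta-\hat\eta$.

\head{Lemma 4.} \emph{Under Assumption 4, $\E|\delta|_2^2\le Cna^2$ and $|\Delta|_2^2=O_p(\bar K+na^2)$.}
\medskip

\noindent\emph{Proof.} The law of $W_i$ has density $(1+w)/2\le e^M$ relative to that of $(\bT,\bX)$. This gives the first claim and shows that $\eta^*$ is almost surely feasible in \eqref{pilot}. Condition on $W$, and let
\[
\ell_i(u)=F_i\{\log(1+e^{\eta_i^*+u})-\log(1+e^{\eta_i^*})-A_iu\}.
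\]
This function is convex, 1-Lipschitz and zero at zero. The map $v\mapsto\log(1+e^v)-\pi_iv$ is minimized at $\eta_i$, and its second derivative lies in $[c,1/4]$ on $[-M,M]$. Thus $\E\ell_i(u)\ge cu^2-C\delta_i^2$ whenever $|\eta_i^*+u|\le M$.

Let $Z(x)$ be the supremum of $|\sum_i\{\ell_i(u_i)-\E\ell_i(u_i)\}|$ over $u\in\mathcal V-\mathcal V$ with $|u|_2\le x$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\E Z(x)\le4x\,\E\,\IM(\xi)$ for independent signs $\xi_i$. By Lemma 3 this is at most $Cx\bar K^{1/2}$.

If $|\hat\eta-\eta^*|_2\ge x$, shrink $\hat\eta-\eta^*$ to a vector $u$ of length $x$. It lies in the cone $\mathcal V-\mathcal V$, and convexity gives $|\eta_i^*+u_i|\le M$ and $\sum_i\ell_i(u_i)\le0$. So $Z(x)\ge cx^2-C|\delta|_2^2$. For $x\ge C|\delta|_2$, Markov's inequality yields $\PP(|\hat\eta-\eta^*|_2\ge x\mid W)\le C\bar K^{1/2}/x$. \hfill$\square$

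\subsection*{A.2.\enspace Proof of Theorem 1}
We may assume $r>0$. Let $g=s-s'$, $g^0=s_0-\bar s$ and $b=b(r)$. Since $r\le2M$ and $L\le M$, we have $b\le C$. Both $g$ and $g^0$ satisfy the hypotheses of Lemma 1. Write $z=z^0+z^1$, where
\[
z_i^0=F_i(1-A_i)U_ih_i,\qquad z_i^1=F_i(1-A_i)g^0(\bT_i)h_i.
\]
Steps 1--3 use only Assumption 6$'$.

\emph{Step 1: moments.} Each $V_i\in\{h_i,\ g^0(\bT_i),\ U_ih_i,\ w_iz_i\}$ satisfies
\begin{equation}\label{mgf}
\E\exp(cV_i^2)\le1+Cr^2.
\end{equation}
For the first two, apply Lemma 1 with a constant in place of $b$, and use $|h|\le|g|$ and the density bound. For the third, condition on $\bT_i$ and use $e^{xy}-1\le x(e^y-1)$ with $y=U_i^2/M^2$ and $x=cM^2h_i^2\le1$. The fourth follows from $|w_iz_i|\le C\{|U_ih_i|+|g^0(\bT_i)|\}$ and convexity.

By \eqref{mgf} and Chernoff's bound, outside an event of probability $Ce^{-Nr^2}$,
\begin{equation}\label{good}
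\sum_ih_i^2+|z|_2^2\le CNr^2,\qquad|z^1|_2\le CbN^{1/2}r.
\end{equation}

\emph{Step 2: stochastic terms.} Decompose
\[
\frac N4\Psi=\sum_iw_iz_i+\sum_i\hat\gamma_i\frac{A_i-\pi_i}{\hat\sigma_i}+\mathcal R,
\]
where
\[
\mathcal R=\sum_i(\hat w_i-w_i)z_i+\sum_i\hat\gamma_i\frac{\pi_i-\hat\pi_i}{\hat\sigma_i}.
\]
The $w_iz_i$ are independent, with mean $\psi/4$ by \eqref{id}. Since $|x|^k/k!\le e^{x^2}-1$ for $k\ge2$, \eqref{mgf} gives $\E|w_iz_i|^k\le k!C^kr^2$. Bernstein's inequality shows that the first sum is within $\zeta Nr^2/12$ of $N\psi/4$, except with probability $2e^{-c\zeta^2Nr^2}$.

For the second sum, condition on $(W_i,F_i,F_iA_i,F_i(1-A_i)Y_i)_{i\le N}$. This fixes $\hat\gamma$, $\hat\sigma$ and the event \eqref{good}. The $A_i$ with $F_i=0$ remain independent Bernoulli$(\pi_i)$ variables, and $\hat\gamma_i=0$ when $F_i=1$. On \eqref{good}, $\sum_i(\hat\gamma_i/\hat\sigma_i)^2\le CNr^2$. By Hoeffding's inequality the sum has absolute value at most $\zeta Nr^2/12$, except with probability $2e^{-c\zeta^2Nr^2}$.

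\emph{Step 3: a first-order bound.} All $\eta_i$ and $\hat\eta_i$ lie in $[-M,M]$. On \eqref{good}, therefore,
\[
|\mathcal R|\le C|\Delta|_2N^{1/2}r\le\zeta Nr^2/12+C|\Delta|_2^2/\zeta.
\]
With $\Gamma=C|\Delta|_2^2/(\bar K+na^2)$, Lemma 4 proves the claim under Assumption 6$'$.

\emph{Step 4: the remaining imbalance.} Now impose Assumption 6, and set
\[
S=\bar K+|\delta|_2^2+\sum_i\Delta_i^2\{1+(1-A_i)U_i^2\}.
\]
The vector $\Delta$ is a function of $(W_i,A_i,F_i)_{i\le N}$, and given these variables $(1-A_i)U_i^2$ has mean at most $M^2$. So $S=O_p(\bar K+na^2)$ by Lemma 4.

Let $\mu(\bT,\bX)=\E(U\mid\bT,\bX)$, so that $|\mu|\le M$. The vector with entries $\gamma_i^*=(1-F_i)\pi_i\mu(W_i)h_i$ is feasible in \eqref{bal}. Given $W$, the variables $w_iz_i^0-\gamma_i^*$ are independent with sub-Gaussian norms at most $Cb$. They are centered because $w_i(1-\pi_i)=\pi_i$. Apply Lemma 3 with $x=Nr^2$. On \eqref{good}, outside a further event of probability $e^{-Nr^2}$,
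\begin{equation}\label{imb}
\begin{split}
\IM(\hat wz-\hat\gamma)&\le\IM(wz^0-\gamma^*)+|(\hat w-w)z^0|_2+|\hat wz^1|_2\\
&\le Cb(S^{1/2}+N^{1/2}r).
\end{split}
\end{equation}

\emph{Step 5: a second-order bound.} Taylor's theorem gives $|w_i-\hat w_i-\hat w_i\Delta_i|\le C\Delta_i^2$ and $|\pi_i-\hat\pi_i-\hat\sigma_i\Delta_i|\le C\Delta_i^2$. Hence
\[
|\mathcal R|\le|\Delta'(\hat wz-\hat\gamma)|+C\sum_i\Delta_i^2(|z_i^0|+|\hat\gamma_i|)+C\sum_i\Delta_i^2|z_i^1|.
\]
The middle term is at most $CbS$. Since $|\Delta_i|\le2M$, the last is at most $C|\Delta|_2|z^1|_2\le Cb(SN)^{1/2}r$. Since $\Delta-\delta\in\mathcal V-\mathcal V$, the first is at most
\[
2S^{1/2}\,\IM(\hat wz-\hat\gamma)+|\delta|_2|\hat wz-\hat\gamma|_2.
\]
Using \eqref{good}, \eqref{imb} and $b\le C$, we obtain
\[
|\mathcal R|\le CbS+C(bS^{1/2}+|\delta|_2)N^{1/2}r\le\zeta Nr^2/12+C(bS+|\delta|_2^2)/\zeta.
\]
Take $\Gamma=C\{S/(\bar K+na^2)+|\delta|_2^2/(na^2)\}$, with $0/0=0$. It is $O_p(1)$ and does not depend on $s$, $s'$ or $\zeta$. \hfill$\square$

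\subsection*{A.3.\enspace Proof of Theorem 2}
Choose $s^*\in\mathcal N$ with $\|s^*-s_0\|\le\rho_0$. Let $x\ge8M^2$, and consider $s'\in\mathcal N$ with $r=\|s^*-s'\|>x\rho$. Put $g=s^*-s'$. As $gh\ge0$, Lemma 1 gives
\[
\E(gh)\ge\frac1M\int g^21\{|g|\le30b(r)\}\ge\frac{r^2}M\Big(1-\frac{384}{900}\Big)\ge\frac{r^2}{2M}.
\]
It follows that
\[
\psi(s^*,s')=\tfrac12\E(gh)+\E\{(s_0-s^*)h\}\ge\frac{r^2}{4M}-M\rho_0r\ge\frac{r^2}{8M}.
\]
The definition of $\rho$ also gives
\[
\frac{a^2+b(r)\epsilon}{r^2}=\frac{a^2}{r^2}+C_\tau\frac\epsilon r
+C_\tau\Big(L^{\frac1{\tau+1}}\epsilon^{\frac{2\tau+1}{\tau+1}}r^{-2}\Big)^{\frac{\tau+1}{2\tau+1}}\le\frac Cx.
\]
Apply Theorem 1 with $\zeta=1/(32M)$. For $x$ above a constant,
\[
\PP\{\Psi(s^*,s')\le0,\ \Gamma\le x^{1/2}\}\le Ce^{-cnr^2}.
\]
Group the points $s'$ into the shells $k\rho_0\le r<(k+1)\rho_0$ and use Lemma 2. The probability that $\Psi(s^*,s')\le0$ for some such $s'$ is at most
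\[
\PP(\Gamma>x^{1/2})+C\sum_{k\ge\lfloor x\rfloor}\exp\big[n\rho_0^2\{C\log(ek+e)-ck^2\}\big].
\]
Since $n\rho_0^2\ge1$, this tends to zero uniformly as $x\to\infty$.

Off this event, the criterion in Algorithm 1 is at most $x\rho$ at $s^*$. By antisymmetry of $\Psi$, it exceeds $x\rho$ at every point farther than $x\rho$ from $s^*$. Hence $\|\hat s-s_0\|\le(x+1)\rho$, which proves (i). For (ii), repeat the argument with $\rho^2$ replaced by $\rho_0^2+a^2+\epsilon$, using the last claim of Theorem 1. \hfill$\square$

\subsection*{A.4.\enspace Proof of Theorem 3}
Constants may now depend on $\lambda$. It suffices to prove the bound for each term, capped at one, and to use the vector $m$ built for the largest term, padded with zeros if necessary. We specify only observed laws. Potential outcomes satisfying Assumptions 1 and 3 are obtained by evaluating the conditional quantile function of $Y$ given $(\bt,\bX)$ at an independent uniform variable. Fix a nonzero smooth $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$.

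\emph{Step 1: the two terms of $\rho_0^2$.} This step is standard; compare Zhou et al.\ (2024). Let $\bT$ be uniform and independent of $\bX$, and let $U$ be an independent standard normal variable. Suppose that $\mathcal S$ contains all subset sums of $d$ orthogonal functions with common squared norm $\varsigma^2\le1/n$. Neighboring sums give Kullback--Leibler divergence at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of the subset has expected Hamming error at least $cd$ for some subset. That error is at most $d$, so it exceeds $cd/2$ with probability at least $c/2$. Rounding $\tilde s$ to the nearest sum gives the lower bound $cd\varsigma^2$.

For the first term assume $p\ge q$, and use $\sqrt{12}\,\varsigma(t_j-1/2)$ for $j_1\le p$ and $j_2\le R$, with $12\varsigma^2=\min\{1/n,1/(Rp)\}$. The sums have rank at most $R$ and norm at most one. Also $\sum_j[s_j]^2$ is zero if $\tau>1$, and is at most $Rp/n\le L^2$ otherwise.

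The second term is below the first unless $nL^2\ge R$. In that case let $D=\lceil(nL^2/R)^{1/(2\tau+1)}\rceil$, and use $cLR^{-1/2}D^{-\tau}\phi(Dt_{kk}-i)$ for $k\le R$ and $0\le i<D$. For small $c$ the sums lie in $\mathcal S$ and $\varsigma^2\le1/n$. Moreover $d\varsigma^2\asymp L^2D^{-2\tau}$, as required.

\emph{Step 2: confounders hidden among decoys.} We compare two mixtures stratum by stratum, as in Robins et al.\ (2009), and draw the support at random, as in Cai and Guo (2017). The outcome will involve a product of $k$ confounders, which allows $\lambda$ to be arbitrarily close to one.

Take integers $J,k,H\ge1$, numbers $\alpha,\kappa\in(0,1]$ and $0<\varrho\le1/(2k)$, and a function $\varphi(t_{11})$ with $|\varphi|\le1$ that vanishes for $t_{11}>\kappa$. For $j=1,\dots,k$, let $\chi_j(\bt)$ be the $j$th Rademacher function of $t_{11}/\kappa$ when $t_{11}\le\kappa$, and zero otherwise. On the window $\{t_{11}\le\kappa\}$, the $\chi_j$ are independent uniform signs.

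Let $\bX=(G,\xi)$. Under a reference law $P_0$ the following are independent: $\bT$ is uniform; $Y$ is a uniform sign; $\xi$ is a $k\times H$ array of independent uniform signs; and $G$ equals each of $1,\dots,J$ with probability $\alpha/J$ and is zero otherwise. Given $\omega=\pm1$ and indices $\iota_{gj}\in\{1,\dots,H\}$, define a density relative to $P_0$. It equals one on $\{G=0\}$, and on $\{G=g\}$, $g\ge1$, it equals
\begin{equation}\label{dens}
\prod_{j=1}^k(1+\varrho\chi_jZ_j)+\frac\omega4Y\varphi\prod_{j=1}^k\chi_jZ_j,\qquad Z_j=\xi_{j,\iota_{gj}}.
\end{equation}
The first product lies in $[1/2,e^{1/2}]$, so \eqref{dens} lies in $[1/4,2]$. The second term averages to zero over $Y$, and the first averages to one over $\xi$ and also over $\bT$. Thus $\bX$ and $(G,\bT)$ keep their reference laws, and $1/w$ is the first product. Consequently $|\log w|\le1$ and
\[
\log w=-\tfrac k2\log(1-\varrho^2)1\{t_{11}\le\kappa,G\ge1\}-\mathrm{artanh}(\varrho)\sum_{g,j}\chi_j1\{G=g\}\xi_{j,\iota_{gj}}.
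\]
This uses $1+Jk$ of the $1+JkH$ product functions
\begin{equation}\label{feat}
1\{t_{11}\le\kappa\}1\{G\ge1\},\qquad\chi_j(\bt)1\{G=g\}\xi_{ji}\quad(g\le J,\ j\le k,\ i\le H).
\end{equation}
On $\{G\ge1\}$ the outcome mean is $(\omega\varphi/4)\prod_j\{\chi_jZ_j/(1+\varrho\chi_jZ_j)\}$, and it is zero on $\{G=0\}$. Averaging over $\bX$ gives
\[
s_0=\frac{\omega\alpha}4\Big(\frac{-\varrho}{1-\varrho^2}\Big)^k\varphi,
\]
which does not depend on $\iota$. Since $|U|\le2$, Assumption 6 holds.

Draw the $\iota_{gj}$ independently and uniformly, and let $\bar P_\omega$ be the resulting law of the sample. We claim that the total variation distance between $\bar P_+$ and $\bar P_-$ is at most $1/2$ if
\begin{equation}\label{cond}
30n\alpha\kappa\le J\log H,\qquad4J\le H^{k-1/2}.
\end{equation}
Condition on all $(G_i,\bT_i)$, whose law is the same under both mixtures. The strata are then independent. In stratum $g\ge1$, only the $n_g$ units in the window contribute to the density. Write their factors \eqref{dens} as $B_i+\omega B_i'$. The two mixture densities $p_\pm$ of this stratum satisfy
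\[
p_+-p_-=H^{-k}\sum_{\iota\in\{1,\dots,H\}^k}\Lambda_\iota,\qquad
\Lambda_\iota=\prod_i(B_i+B_i')-\prod_i(B_i-B_i').
\]
The $\Lambda_\iota$ are orthogonal under $P_0$. To see this, suppose $\iota_j\ne\iota_j'$. Every term in the expansion of $\Lambda_\iota$ contains some $B_i'$. The sign $\xi_{j,\iota_j}$ of that unit enters the term exactly once, as a factor, and does not enter $\Lambda_{\iota'}$.

Since $|\Lambda_\iota|\le2^{n_g}$ and $p_\pm\ge4^{-n_g}$, it follows that
\[
\E_0(p_+^{1/2}-p_-^{1/2})^2\le4^{n_g}\E_0(p_+-p_-)^2\le H^{-k}16^{n_g}.
\]
Squared Hellinger distance is subadditive over products, and $n_g$ is binomial with parameters $n$ and $\alpha\kappa/J$. The squared Hellinger distance between $\bar P_+$ and $\bar P_-$ is therefore at most
\[
JH^{-k}\exp(15n\alpha\kappa/J)\le JH^{1/2-k}\le1/4.
\]
Total variation is bounded by Hellinger distance, which proves the claim.

The two targets are negatives of each other. Under \eqref{cond}, every estimator therefore satisfies
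\begin{equation}\label{two}
\|\tilde s-s_0\|\ge\alpha\varrho^k\|\varphi\|/4
\end{equation}
with probability at least $1/4$ for some $(\omega,\iota)$.

\emph{Step 3: the term $a^2$.} For $a>0$ take $J=k=\alpha=\kappa=1$, $\varphi=1$, $H=\lceil e^{30n}\rceil$ and $\varrho=\min(a,1)/2$. Then \eqref{cond} holds. Also $|\log w|\le2\varrho\le a$, so Assumption 4 holds with $\theta^*=0$ for any $m$. Now apply \eqref{two}.

\emph{Step 4: the last two terms when $2\le K_0\le K^\lambda$.} If $K$ is below a constant, both are at most $C/n$ and Step 1 suffices. Otherwise let
\[
k=\min\Big\{K_0-1,\ 1+\Big\lceil\frac2{1-\lambda}\Big\rceil\Big\},\quad
J=\Big\lfloor\frac{K_0-1}k\Big\rfloor,\quad H=\Big\lfloor\frac K{K_0}\Big\rfloor,\quad\varrho=\frac1{2k}.
\]
Then $1+Jk\le K_0$ and $1+JkH\le K$, so Assumption 4 holds for \eqref{feat} with no approximation error. For large $K$, $H\ge K^{(1-\lambda)/2}\ge16$. Either $J=1$ or $H^{k-1}\ge K\ge J$, so the second part of \eqref{cond} holds. Since $J\log H\ge c\bar K$, the first part holds whenever $\alpha\kappa\le c\epsilon$.

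Taking $\kappa=1$, $\varphi=1$ and $\alpha=\min(1,c\epsilon)$ in \eqref{two} gives the term $\epsilon^2$. It dominates the last term if $L\le\epsilon$. If $L>\epsilon$, take
\[
\kappa=(\epsilon/L)^{1/(\tau+1)},\qquad\varphi=\phi(t_{11}/\kappa),\qquad\alpha=cL\kappa^\tau.
\]
For small $c$ we have $\alpha\le1$, $\alpha\kappa=c\epsilon$ and $\alpha[\varphi]\le L$, so $s_0\in\mathcal S$. The square of the bound \eqref{two} is at least $cL^2\kappa^{2\tau+1}=cL^{1/(\tau+1)}\epsilon^{(2\tau+1)/(\tau+1)}$. This proves (i).

\emph{Step 5: the case $K_0>K^\lambda$.} Again we may assume that $K$ is large. Apply Step 4 to the submodel with sparsity $\lfloor K^\lambda\rfloor$. Since $\bar K\le K$, its value of $\epsilon$ is at least $K^{\lambda-1}/2$ times the original one. This proves the first claim of (ii).

It remains to obtain $(K/n)^2$ when $K_0=K$. We hide the confounder in a nearly degenerate direction; Kong and Valiant (2018) show that unrestricted covariances similarly obstruct the estimation of explained variance. Use \eqref{dens} with $J=k=H=\kappa=1$, $\varrho=1/2$, $\varphi=1$ and $\alpha=\min\{1,(K-2)/(8n)\}$, but now let
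\[
\bX=\big(G,\ GV,\ G(\vartheta'V+yZ_1)\big).
\]
Here $V\sim N(0,I_{K-2})$ is independent of the other variables, $\vartheta\in\mathbb R^{K-2}$ and $y>0$. For fixed $(\vartheta,y)$, $GZ_1$ is a linear function of the last $K-1$ coordinates of $\bX$. So $w$ and $s_0$ are as in Step 2, and $\log w$ is a linear combination of $K$ fixed functions: $G$, and $\chi_1$ times those coordinates.

Give $\vartheta$ the prior $N(0,I_{K-2})$, and condition on all $(\bT_i,Y_i,G_i,V_i,Z_{1i})$. With probability at least $7/8$, at most $K-2$ units have $G_i=1$. Their values $\vartheta'V_i$ then almost surely form a nondegenerate Gaussian vector, whose law changes by $o(1)$ in total variation under the shift $(yZ_{1i})$ as $y\to0$. By dominated convergence, the mixture law of the sample is within $1/8+o(1)$ of the law obtained at $y=0$.

That law does not depend on $\omega$, because $Z_1$ is then unobserved and \eqref{dens} averages to one over $Z_1$. For small $y$ the two mixtures are thus within $1/2$ in total variation. So \eqref{two} holds and gives $c\min\{1,(K/n)^2\}$. \hfill$\square$

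\subsection*{A.5.\enspace Proof of Corollary 1}
For (i), take $\tau=2$ and $L=0$. Every $s_j$ is then affine, and projecting the $f_k$ onto the affine functions shows that $\mathcal S$ is the linear model of rank at most $R$ with $\|s\|\le M$. Apply Theorem 2(i), the bound $\|\hat s-s_0\|\le2M$, and Theorem 3(ii).

For (ii), note that $\nu^*$ solves $(1-\nu)(2\tau+1)/(\tau+1)=2\tau/(2\tau+1)$. If $\nu\le\nu^*$, Theorem 2(i) gives the rate. If $\nu>\nu^*$, choose $\lambda<1$ with $\nu^*<\lambda\nu<1$. For large $n$, Theorem 3(ii) applied to the submodel with sparsity $\lfloor K^{\lambda}\rfloor$, as in Step 5, gives a lower bound of order $n^{-(1-\lambda\nu)(2\tau+1)/(\tau+1)}$. This exceeds $n^{-2\tau/(2\tau+1)}$ by a positive power of $n$. \hfill$\square$

\end{document}
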